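# SHARP CONSTANTS FOR APPROXIMATING THE MINIMUM COST OF MANY UNORDERED ALTERNATIVES WITH POWER-LAW GAPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how accurately the smallest cost among $\nu$ simulated systems can be estimated from $n$ observations, when $\nu$ grows with $n$ and the procedure ignores how the systems are indexed. Suppose that the outputs have a common variance $\sigma^2$ and bounded central moments of order $2+\varepsilon$, and that the fraction of costs within $u$ of the minimum is $\lambda u^\beta$ up to a polynomially smaller error. For $\beta<2$ we give an algorithm, needing none of these parameters, whose error is asymptotically normal with standard deviation $\kappa(\beta)\sigma/\sqrt n$. For normal outputs and costs drawn independently from a corresponding density, the explicit factor $\kappa(\beta)>1$ is locally minimax, and for $\beta\ge2$ no finite factor is possible. For the costs $f(i/\nu)$ of a $C^\infty$ function with nondegenerate interior minimizers, and normal outputs, the best factor is $1$ when $n^{1/4+\varepsilon}\le\nu\le n^{1-\varepsilon}$ and $1.10\ldots$ when $\nu\ge n^{1+\varepsilon}$.

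## 1 INTRODUCTION

Suppose that $n$ simulation steps are to be divided adaptively among $\nu$ systems with unknown costs $\mu_1,\dots,\mu_\nu$, in order to estimate $\min_i\mu_i$. Both $\nu$ and the costs may depend on $n$. System $i$ produces i.i.d. outputs $Y_{i,j}=\mu_i+\sigma\xi_{i,j}$, independently of the other systems, where $\sigma>0$ and

$$E\xi_{i,j}=0,\qquad E\xi_{i,j}^2=1,\qquad E|\xi_{i,j}|^{2+\varepsilon}\le B. \tag{1}$$

The error of an estimate $\hat\mu_n$ is $\Delta_n=\hat\mu_n-\min_i\mu_i$.

An experimenter who was told the best system would obtain $\sqrt n\,\Delta_n\xrightarrow{d}N(0,\sigma^2)$. Without that information, Zheng and Calvin (2019) bound the error of their algorithm, for fixed $\nu$, by about $\sqrt{2\log(n\nu)}$ times $\sigma/\sqrt n$. To understand large $\nu$, they apply it to the values $f(i/\nu)$ of a smooth function. Their algorithm never uses the fact that $i$ and $i+1$ are neighbors. We call a procedure *order-blind* if it receives the systems after a hidden, uniformly random relabeling.

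What is the smallest factor by which an order-blind procedure must exceed $\sigma/\sqrt n$ on a fine discretization?

We show that in dimensions one to three the answer is a constant that does not depend on $f$. In dimension one it is $1.10\ldots$ for $\nu\ge n^{1+\varepsilon}$. It drops to $1$ for $n^{1/4+\varepsilon}\le\nu\le n^{1-\varepsilon}$. The drop is caused by the regular spacing of the grid, even though the procedure cannot see the grid: with randomly placed points, the factor is $1.10\ldots$ for all $\nu\ge n^{1/4+\varepsilon}$. These statements assume $f\in C^\infty$ with nondegenerate interior minimizers. Optimality is meant in the local minimax sense, for normal outputs.

Our main algorithm needs only the following property of the costs. For some $\mu_*\le\min_i\mu_i$, the gap distribution $F(u)=\nu^{-1}\#\{i:\mu_i\le\mu_*+u\}$ satisfies

$$|F(u)-\lambda u^\beta|\le B\max(u,n^{-1/2})^{\beta+\gamma},\qquad u\ge0. \tag{2}$$

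The positive constants $\sigma,\varepsilon,B,\lambda,\beta,\gamma$ are unknown and do not depend on $n$. Note that (2) implies $\min_i\mu_i-\mu_*=o(n^{-1/2})$.

We write $\phi,\Phi$ for the standard normal density and distribution function. The letter $C$ denotes a large constant, $a$ a small positive constant, and $L$ a quantity of the form $C(\log n)^C$. All three may change from line to line.

## 2 BACKGROUND

Kaufmann et al. (2018) study sequential tests for the minimum of a fixed number of means. With many exchangeable systems, our problem is closer to the infinite-armed bandit of Berry et al. (1997). In that model, with $F(u)$ of order $u^\beta$, Carpentier and Valko (2015) select a system within $O_P(n^{-1/2})$ of the best when $\beta<2$ is known. They also propose estimating $\beta$ in a preliminary phase.

The closest work is Wang et al. (2022). They show that estimating the extreme value to accuracy $\delta$ takes $\delta^{-\max(\beta,2)}$ observations, up to subpolynomial factors. Both papers use weaker tail assumptions than (2), and they determine rates rather than limit laws or constants. At $\beta=2$ their lower bounds leave the rate $n^{-1/2}$ possible, whereas Theorem 2 below excludes it.

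Extrapolating to an endpoint from a growing number of extreme values goes back to Hall (1982). Hall and Simar (2002) allow measurement error, but not adaptive replication. Procedures that use the locations of the design points can estimate the optimum of a smooth function at rate $n^{-1/2}$; see Mokkadem and Pelletier (2007). Our lower bounds do not apply to those procedures.

Several of our tools are borrowed. Critical square-root boundaries were studied by Breiman (1967) and Shepp (1967). Lemma 1 is in the spirit of Davis (1976), who obtained sharp martingale inequalities from zeros of parabolic cylinder functions. Our pilot uses successive elimination (Even-Dar et al. 2006). Section 5 removes bias by a Taylor expansion with split samples, as in Koltchinskii and Li (2023).

## 3 THE ALGORITHM

For $\beta>0$ define

$$G(z)=\int_0^\infty v^{\beta-1}\phi(z-v)\,dv,\qquad r=G'/G,\qquad q=G''/G.$$

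Let $E^z$ and $V(z)>0$ denote the expectation and the variance of $v$ under the density $v^{\beta-1}\phi(z-v)/G(z)$. Then

$$r=E^z(v-z),\qquad q=E^z(v-z)^2-1,\qquad r'=q-r^2=V-1. \tag{3}$$

Integration by parts gives $E^z[v(v-z)]=\beta$, that is,

$$q=-zr-(1-\beta). \tag{4}$$

As $z\to-\infty$ we have $E^zv^2\to0$, so $V\to0$ and $r,q\to\infty$. As $z\to\infty$, the variable $v-z$ tends to $N(0,1)$ together with its moments, so $r,q\to0$; also $G(z)\sim z^{\beta-1}$. In particular, $r$ is Lipschitz.

For $\beta<2$, let $c$ be the smallest zero of $q$, and set

$$I=I(\beta)=r(c)^2,\qquad \kappa(\beta)=I^{-1/2}.$$

For $\beta\ge2$ set $I=0$. We will see that $I/\sigma^2$ is the best attainable information per observation about the minimum.

**Lemma 1** If $\beta<2$, then $c$ exists and is a simple zero, $r$ is positive and decreasing on $(-\infty,c]$, and $0<I<1$. Moreover, $K=2I/(2-\beta)$ exceeds $1$, and

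$$r(z)^2-Kq(z)\le I\qquad\text{for all }z. \tag{5}$$

If $\beta\ge2$, then for each $\eta>0$ there is $K>1$ with $r^2-Kq\le\eta$ everywhere.

*Proof.* Let $\beta<2$, and let $z_0\le\infty$ be the first zero of $r$. By (4),

$$q'=-r-zr',\qquad rq'=-r^2+(q+1-\beta)r'. \tag{6}$$

If $q$ had no zero below $z_0$, then $G$ would be increasing and convex there. This would force $z_0=\infty$ and at least linear growth, contradicting $G\sim z^{\beta-1}$. At any zero of $q$ below $z_0$, (6) gives $q'=-(2-\beta)r<0$. Hence $c$ is the only such zero, and $q$ changes there from positive to negative.

At a zero of $r'$ below $z_0$ we would have $r''=-r<0$. Since $r'\to-1$ at $-\infty$, there is no such zero. Also $I=1-V(c)<1$.

Put $\Psi=r^2-Kq-I$, so that $\Psi(c)=0$. From (3), (6) and $2I=K(2-\beta)$ we get $r\Psi'=2\Psi r'+KqV$. Thus, where $r\ne0$,

$$(\Psi/r^2)'=KqV/r^3.$$

This proves $\Psi\le0$ on $(-\infty,z_0)$.

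Suppose $z_0<\infty$. Then $\beta<1$, since otherwise $G'>0$ everywhere. At every zero of $r$ we have $r'=\beta-1<0$, so $r<0$ beyond $z_0$. Further, $\Psi(z_0)=-K\beta/2$ and $\Psi(\infty)=-I$. If $\Psi$ were positive somewhere, $\Psi/r^2$ would therefore have a positive maximum at some $z>z_0$, and $q(z)=0$ there. At any zero of $q$, (4) shows that $r^2-(1-\beta)=rE^zv$ has the sign of $r$. So $r(z)^2<1-\beta<r(c)^2$, which gives $\Psi(z)<0$. This contradiction proves (5).

Since $r^2-Kq=1-V+(1-K)q$, letting $z\to-\infty$ in (5) shows that $K>1$.

If $\beta\ge2$, then $v_+^{\beta-1}$ is convex and not affine, so $q>0$. Choose $z_1$ with $r^2\le\eta$ on $[z_1,\infty)$. The ratio $r^2/q$ is bounded on $(-\infty,z_1]$, so any large $K$ will do. ∎

The idea of the algorithm is to abandon a system once its sample mean lies $c$ standard errors above a pilot estimate of the minimum. This is where (5) is an equality. No system is selected as the best. The estimate pools many runs, including the abandoned ones.

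Let $T$ and $R$ be the largest powers of two not exceeding $n\exp(-\sqrt{\log n})$ and $\log n$, respectively.

1. Compute the pilot estimates $\tilde\sigma,\tilde\beta,\tilde\mu$ of Lemma 2. Below, use $c$ and $r$ for the exponent $\tilde\beta$.
2. Start a *run*: draw a system uniformly, with replacement, and from fresh outputs form
$$X_t=\frac1{\tilde\sigma\sqrt T}\sum_{j\le tT}(Y_j-\tilde\mu).$$
3. Inspect the run at $t=1/T,2/T,4/T,\dots,1/2$, stopping if $X_t\ge t^{\tilde\beta/4}$. Then inspect it at $t=1,1+1/R,1+2/R,\dots,R$, stopping if $X_t\ge c\sqrt t$ or $t=R$. Call the stopping time $\tau$.
4. With $S_t=-\sqrt t\,r(X_t/\sqrt t)$, record $D=S_\tau-S_1$ if $\tau>1$, and $D=0$ otherwise. Return to step 2.
5. When the budget is exhausted, sum over the completed runs and report
$$\hat\mu_n=\tilde\mu+\frac{\tilde\sigma}{\sqrt T}\,\frac{\sum D}{\sum D^2}.$$

If a quantity is undefined, or the pilot would use more than $n/\log n$ observations, report $0$.

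To *measure a system to accuracy* $\delta\le1$ means to take the median of $\lceil24\log n\rceil$ fresh batch means, each of size $\lceil\delta^{-2}\log n\rceil$. This costs $O(\delta^{-2}\log^2n)$. For large $n$, the inequalities of Chebyshev and Hoeffding show that the error exceeds $\delta$ with probability at most $n^{-3}$.

**Lemma 2** Assume (1) and (2) with $\beta<2$. There is an order-blind pilot, using none of the unknown constants, that with probability tending to one takes at most $n/\log n$ observations and satisfies

$$|\tilde\sigma-\sigma|+|\tilde\beta-\beta|\le n^{-a},\qquad|\tilde\mu-\mu_*|\le2n^{-1/2}\log^3n.$$

*Proof.* Let $\tilde\sigma^2$ be the sample variance of $\lceil\sqrt n\rceil$ outputs of one system. By (1) and the Marcinkiewicz–Zygmund inequality, its error is polynomially small. By a union bound, we may assume that none of the measurements below fails.

Draw $\lceil n^{1/4}\rceil$ systems with replacement and measure each to accuracy $n^{-1/4}$. Let $N(u)$ count the measurements within $u$ of the smallest. Set $\tilde\beta=\log_2(N(2u_0)/N(u_0))$, where $u_0=n^{-1/16}$. Since $\beta<2$, with probability tending to one some sampled gap is at most $n^{-1/8}$. Then $N(u)$ lies between the numbers of sampled gaps below $u-3n^{-1/8}$ and below $u+3n^{-1/8}$. For $u\in\{u_0,2u_0\}$ these counts are binomial, with means $\lambda n^{1/4}u^\beta(1+O(n^{-a}))\ge n^{1/8}$. Chebyshev's inequality gives the claim for $\tilde\beta$.

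Finally, let $\delta=n^{-1/2}\log^3n$ and draw $\lceil\delta^{-\tilde\beta}\log n\rceil\sim\delta^{-\beta}\log n$ systems. With probability tending to one, one of them has gap at most $\delta$. In round $j=0,\dots,\lceil\log_2(1/\delta)\rceil$, measure the survivors to accuracy $2^{-j}$, and discard those more than $2^{1-j}$ above the smallest measurement. The best sampled system always survives, so the smallest final measurement $\tilde\mu$ is within $2\delta$ of $\mu_*$. Systems entering round $j\ge1$ have gap at most $10\cdot2^{-j}$. The cost is therefore bounded by a variable with mean

$$O\Big(\sum_j\delta^{-\beta}2^{-j\beta}4^j\log^3n\Big)=O(n/\log^3n),$$

and Markov's inequality finishes the proof. ∎

We next examine an ideal run. Under $P_v$, let $X_t=vt+W_t$, with $W$ a standard Wiener process, and apply steps 3 and 4 with exponent $\beta<2$. Define

$$Q_\theta=\int_0^\infty P_{v+\theta}\,\beta v^{\beta-1}dv,\qquad A=\{\tau>1\},\qquad \bar\tau=Q_0[\tau;A],\qquad J=Q_0[D^2].$$

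Brackets denote integrals. Although $Q_\theta$ is an infinite measure, it is finite on $A\subset\{X_1<c\}$.

**Lemma 3** The following hold uniformly for $\beta$ in compact subsets of $(0,2)$.

(i) If $H$ is $\tau1_A$ or a fixed positive integer power of $D$, then $Q_\theta[H]$ and its first two derivatives in $\theta$ are $O(L)$ for $|\theta|\le1$.

(ii) $Q_\theta[D]=\theta J+O(L\theta^2)$ for $|\theta|\le1$.

(iii) $\bar\tau\to\infty$ and $J/\bar\tau\to I$ as $n\to\infty$.

*Proof.* Since $c$ is a simple zero, it is continuous in $\beta$, and the constants below are locally uniform.

We have $|D|\le C(\sqrt R+\sup_{t\le R}|X_t|)1_A$ and $P_v(A)\le\Phi(c-v)$. Hence $E_vH^2\le Le^{-v^2/5}$ for $v\ge-1$. The first two derivatives of $E_vH$ in $v$ are $E_v[HW_R]$ and $E_v[H(W_R^2-R)]$. All three functions are thus $O(Le^{-v^2/10})$, which gives (i).

Put $Z_t=X_t/\sqrt t$, and let $\mathscr F_t$ be generated by $X$ up to time $t$. Under $Q_0$, the conditional law of $v\sqrt t$ given $\mathscr F_t$ is the law in (3) with $z=Z_t$. Therefore

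$$S_t=Q_0[W_t\mid\mathscr F_t],\qquad M_t:=tq(Z_t)=Q_0[W_t^2-t\mid\mathscr F_t].$$

On $A\in\mathscr F_1$, both are continuous square-integrable martingales for $t\ge1$. It follows that $Q_0[D]=0$, and that the derivative of $Q_\theta[D]$ at zero is $Q_0[DW_R]=Q_0[DS_\tau]=J$. This gives (ii).

For (iii), let $m_0=Q_0[M_1;A]$. Then $m_0\le\beta G'(c)$, and we claim that $m_0$ is bounded away from zero. On $A$ we have $M_1>0$. By (3), $q(z)>z^2-1$ for $z\le0$, so $c>-1$. For $0\le v\le1$, the event $A\cap\{M_1\ge3\}$ therefore contains

$$\{W_1<-3\}\cap\{W_t<t^{\beta/4}-t\text{ for }t=2^{-j},\ j\ge1\}.$$

By Slepian's inequality, this has probability at least $\Phi(-3)\prod_{j\ge1}\Phi(2^{j(1/2-\beta/4)}-1)>0$. The claim follows.

Let $\tau'$ be the first real $t\ge1$ with $Z_t=c$. On $A$ we have $\tau\ge\min(\tau',R)$, and $M$ vanishes at $\tau'$. Optional stopping gives

$$m_0=t\,Q_0[q(Z_t);A,\tau'>t],\qquad t\ge1.$$

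Under $Q_0$, the variable $Z_t$ has density $\beta t^{-\beta/2}G$. So the set $\{Z_t<-y\}$ contributes at most $\beta tG'(-y)\le Cte^{-y^2/4}$, which is below $m_0/2$ for $y^2=C\log(2t)$. On the remaining set, $q(Z_t)\le C(1+y^2)$. Thus

$$Q_0(A,\tau'>t)\ge\frac1{Ct\log(2t)}.$$

Integrating over $[1,R]$ shows that $\bar\tau\to\infty$.

Now $J=Q_0[S_\tau^2;A]-Q_0[S_1^2;A]$, and the last term is $O(1)$. By (5), $Q_0[S_\tau^2;A]\le I\bar\tau+Km_0$.

For the reverse bound, remove from $A$ the set where $v>\sqrt R$, or where some increment of $W$ between consecutive inspections in $[1,R]$ exceeds $R^{-1/4}$. This set has measure $o(1/R)$. On the rest of $A$ we have $Z_\tau\le c+O(R^{-1/4})$, so $S_\tau^2\ge(I-o(1))\tau$ by Lemma 1. Since $\tau\le R$, (iii) follows. ∎

## 4 MAIN RESULTS

**Theorem 1** For any sequence of problems satisfying (1) and (2) with $\beta<2$, the algorithm of Section 3 satisfies

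$$\sqrt n\,\Delta_n\xrightarrow{d}N\big(0,\kappa(\beta)^2\sigma^2\big).$$

*Proof.* Condition on a pilot that satisfies Lemma 2. The runs are then i.i.d. For $u\le1$ and $w=\max(u,n^{-1/2})$,

$$|u^\beta-u^{\tilde\beta}|\le Cn^{-a}w^\beta\log n\le Cw^{\beta+a}.$$

So (2) also holds with exponent $\tilde\beta$, after changing $B$ and $\gamma$. Since Lemma 3 is locally uniform and $I$ is continuous, we may write $\beta$ for $\tilde\beta$.

Set

$$m=n/T,\qquad\omega=\lambda(\sigma/\sqrt T)^\beta,\qquad\theta=\sqrt T(\mu_*-\tilde\mu)/\sigma.$$

Then $m=n^{o(1)}$, $L/m\to0$, and $\theta^2\le L/m$. A run on system $i$ has

$$X_t=(\sigma/\tilde\sigma)\big((v+\theta)t+\Xi_t\big),$$

where $v=\sqrt T(\mu_i-\mu_*)/\sigma$ and $\Xi_t$ is a normalized noise sum with variance $t$. By (2),

$$P(v\le y)=\omega\big(y^\beta+O(T^{-\gamma/2}(1+y)^{\beta+\gamma})\big). \tag{7}$$

Moreover, for $y\ge1$ we have $P(v\le y)\le C\omega y^\beta$, and hence $E[v^{-2};v>y]\le C\omega y^{\beta-2}$.

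*Cost of the early inspections.* If $v\ge Ct^{\beta/4-1}$, Chebyshev's inequality bounds the probability of passing the inspection at $t\le1$ by $4/(v^2t)$. Averaging over $v$, a run passes it with probability at most $C\omega t^{-\beta(1-\beta/4)}$. Summing over dyadic $t\le1$ gives

$$E\min(\tau,1)\le T^{-1}+C\omega\sum_t t^{(1-\beta/2)^2}=O(\omega). \tag{8}$$

The same argument gives $P(A,v>y)\le C\omega y^{\beta-2}$ for large $y$.

*Coupling with an ideal run.* Generate $v$ from a uniform variable $U$ by the quantile transform, and put $v^\circ=(U/\omega)^{1/\beta}$. We use the following theorem of Sakhanenko (1985). For $p>2$, i.i.d. variables $\xi_j$ with mean zero and variance one can be coupled with a Wiener process $W$ so that

$$E\max_{k\le N}\Big|\sum_{j\le k}\xi_j-W_k\Big|^p\le C_pNE|\xi_1|^p.$$

Apply this, rescaled, to $\Xi$, conditionally on the system drawn. Let $X_t^\circ=(v^\circ+\theta)t+W_t$, and mark the quantities of this ideal run with $\circ$.

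Let $b>0$ be small. If $v^\circ>n^b$, then $v>n^b/2$ by (7). So the probability that $v^\circ>n^b$ and that $A$ or $A^\circ$ occurs is $O(\omega n^{-b(2-\beta)})$.

If $v^\circ\le n^b$, then (7) makes $|v-v^\circ|$ polynomially small. Hence $|X_t-X_t^\circ|\le n^{-a}$ at all inspections, outside conditional probability $n^{-a}$. Here $a$ does not depend on $b$ once $b$ is small. There are $O(\log^2n)$ inspections, of two kinds.

- At $t\ge n^{-a}$, the two decisions can then differ only if $X_t^\circ$ is within $n^{-a}$ of the threshold. This has probability at most $n^{-a/2}$.
- At $t<n^{-a}$, the drift terms are $o(t^{\beta/4})$, provided $b<a/2$. By Chebyshev's inequality, either run stops with probability $O(t^{1-\beta/2})$.

Since $P(v^\circ\le n^b)=\omega n^{b\beta}$, we can choose $b$ so small that, with a new $a$,

$$\tau1_A=\tau^\circ1_{A^\circ}\quad\text{and}\quad|D-D^\circ|\le n^{-a}1_{A^\circ} \tag{9}$$

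outside probability $\omega n^{-a}$. Here we used that $r$ is Lipschitz.

The law of the ideal run is $\omega Q_\theta$ restricted to $v^\circ\le\omega^{-1/\beta}$. By the Gaussian bound in the proof of Lemma 3(i), this restriction changes the integrals there by $O(e^{-aT})$, which we may ignore.

*The limit.* By (8), (9) and Lemma 3, $E\tau\sim\omega\bar\tau$. The available time is $(1-o(1))m$, and $\operatorname{Var}\tau\le RE\tau$ with $R=o(m)$. Chebyshev's inequality shows that the number $N$ of completed runs satisfies $N/N_0\xrightarrow{P}1$, where $N_0=\lfloor m/(\omega\bar\tau)\rfloor$.

With probability tending to one, (9) holds for all of the first $2N_0$ runs. Replacing $D$ by $D^\circ$ then changes $\sum D$ and $\sum D^2$ by $o_P(1)$.

Let $H=D^\circ-\theta(D^\circ)^2$. Lemma 3 gives

$$EH=O(\omega L/m),\qquad\operatorname{Var}H\sim\omega J,\qquad EH^4=O(\omega L).$$

Since $N_0\omega J\sim mI$, Lyapunov's theorem gives $m^{-1/2}\sum_{k\le N_0}H_k\xrightarrow{d}N(0,I)$. Kolmogorov's maximal inequality allows us to replace $N_0$ by $N$. Likewise, Chebyshev's inequality and monotonicity give $m^{-1}\sum_{k\le N}(D_k^\circ)^2\xrightarrow{P}I$. Consequently,

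$$\sqrt n(\hat\mu_n-\mu_*)=\tilde\sigma\sqrt m\,\frac{\sum(D-\theta D^2)}{\sum D^2}+(\tilde\sigma-\sigma)\sqrt m\,\theta\xrightarrow{d}N(0,\sigma^2/I).\qquad∎$$

Thus, under (1) and (2), normal confidence intervals with standard error $\kappa(\tilde\beta)\tilde\sigma/\sqrt n$ are asymptotically exact, however large $\nu$ is.

We now show that the factor cannot be reduced. For a family of problems indexed by a real parameter $\theta$, define the local risk of a procedure by

$$\mathscr R=\lim_{s\to\infty}\liminf_{n\to\infty}\sup_{|\theta|\le s/\sqrt n}E_\theta\min(n\Delta_n^2,4s^2).$$

A *cutoff* is a $C^\infty$ function $\psi:[0,\infty)\to[0,1]$ with bounded support that equals $1$ near $0$.

**Theorem 2** Let the outputs be normal. Let $U_1,\dots,U_\nu\ge0$ be unobserved i.i.d. variables whose fixed law has, near $0$, a density asymptotic to $\lambda\beta u^{\beta-1}$. Suppose that $\beta>0$ and $\nu\ge n^{\beta/2+\varepsilon}$. For each $\eta>0$ there is a cutoff $\psi$ such that, for the costs $\mu_i=U_i+\theta\psi(U_i)$, every procedure has

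$$\mathscr R\ge\frac{\sigma^2}{I(\beta)+\eta}.$$

If also $\beta<2$ and $P(U_1\le u)=\lambda u^\beta+O(u^{\beta+\gamma})$, then the algorithm of Section 3 has $\mathscr R=\sigma^2/I(\beta)$ for every cutoff.

*Proof.* Rescale so that $\sigma=1$. By Lemma 1, choose $K>1$ with $r^2-Kq\le I+\eta/2$.

*An inequality for one system.* Take $t\ge1$ outputs of one system. Write their sum as $\theta t+\sqrt t\,z$, and the sum of their noise terms as $\sqrt t\,Z$. Abbreviate $\psi(U)$ to $\psi$. We claim that some cutoff satisfies

$$\big(E_\theta[\psi Z\mid z]\big)^2-K\,E_\theta[\psi^2(Z^2-1)\mid z]\le I+\eta \tag{10}$$

for all $t\ge1$, all $z$, and all sufficiently small $|\theta|$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Let $\psi_k(u)=\chi(k^{-1}\log(1/u))$. This cutoff vanishes for $u\ge e^{-k}$ and varies slowly:

$$|\psi_k(u)-\psi_k(u')|\le Ck^{-1}|\log(u/u')|. \tag{11}$$

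If the claim is false, then for each $k$ inequality (10) fails for $\psi_k$ at some $(t_k,z_k,\theta_k)$ with $|\theta_k|\,\|\psi_k'\|_\infty\le1/k$.

The gap $y=U+\theta_k(\psi_k(U)-1)$ vanishes at $U=0$, and its derivative in $U$ is within $1/k$ of $1$. So the ratio of its density to $\lambda\beta y^{\beta-1}$ tends to $1$ as $y\to0$ and $k\to\infty$ jointly. Also $Z=z_k-v$, where $v=y\sqrt{t_k}$.

By Jensen's inequality, the left side of (10) is at most $E_\theta[\psi^2(K-(K-1)Z^2)\mid z]$. Failure therefore implies that the event $\{\psi_k>0,\ Z^2\le K/(K-1)\}$ has posterior probability at least $\eta/K$. In particular,

$$-C\le z_k\le C+2e^{-k}\sqrt{t_k}.$$

If $t_k$ were bounded along a subsequence, the posterior would have a bounded density with respect to the prior. This is impossible, because $P(\psi_k>0)\to0$. Hence $t_k\to\infty$ and $z_k=o(\sqrt{t_k})$.

For a fixed small $y_0$, the region $y>y_0$ contributes an amount exponentially small in $t_k$ to the unnormalized posterior integral of $1+Z^2$. The normalizing constant is at least a power of $1/t_k$, so this region is negligible. Elsewhere, the posterior density of $v$ is proportional to $v^{\beta-1}\phi(z_k-v)$ times a bounded factor, which tends to $1$ for $v=o(\sqrt{t_k})$.

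Pass to a subsequence on which $z_k$ has a limit in $(-\infty,\infty]$. By (11), along a further subsequence $\psi_k$ tends in posterior probability to a constant $\psi_\infty\in[0,1]$. If $z_k\to z<\infty$, dominated convergence and (3) show that the left side of (10) tends to

$$\psi_\infty^2\big(r(z)^2-Kq(z)\big)\le I+\eta/2.$$

If $z_k\to\infty$, then $Z$ tends to $N(0,1)$ together with its second moment, and the left side tends to $0$. Both cases are contradictions, so (10) holds.

*The information in an adaptive experiment.* Let $n_i$ be the number of outputs taken from system $i$, and $W_i$ the sum of their noise terms. The likelihood factorizes over the systems, apart from a factor free of $\theta$. So the score for $\theta$ is $\sum_iS_i$, where $S_i=E_\theta[\psi(U_i)W_i\mid\text{data}]$.

As the experiment proceeds, each $S_i$ is a martingale that moves only when system $i$ is simulated. These martingales are therefore orthogonal. Since (10) holds for every $t$ and $z$, it applies at the random times $n_i$. The Fisher information is thus

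$$\sum_iE_\theta S_i^2\le(I+\eta)n+K\sum_iE_\theta\big[\psi(U_i)^2(W_i^2-n_i)\big]=(I+\eta)n.$$

The last step is Wald's second identity, conditional on the $U_i$.

The van Trees inequality (Gill and Levit 1995), with a squared-cosine prior, gives the following bound. If the information is at most $\mathscr I$ on $[-h,h]$, then the maximal mean squared error there is at least $1/(\mathscr I+\pi^2/h^2)$. Apply it with $h=s/\sqrt n$ to the projection of $\hat\mu_n$ onto $[-h,h]$. For large $n$, and any number of systems, we obtain

$$\sup_{|\theta|\le s/\sqrt n}E_\theta\min\big(n(\hat\mu_n-\theta)^2,4s^2\big)\ge\frac1{I+\eta+\pi^2/s^2}. \tag{12}$$

Since $\min_i\mu_i-\theta=o_P(n^{-1/2})$ uniformly in $\theta$, the lower bound follows.

*Attainment.* Take $\mu_*=\theta$, and let $n^{-1/2}\le w\le1$. Conditioning on the number of gaps below $w$, the Dvoretzky–Kiefer–Wolfowitz inequality gives

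$$E\sup_{u\le w}|F(u)-EF(u)|\le C(w^\beta/\nu)^{1/2}\le Cn^{-\varepsilon/4}w^{\beta+\varepsilon/2}.$$

A union bound over dyadic $w$ shows that (2) holds with probability tending to one, with $\min(\gamma,\varepsilon/2)$ in place of $\gamma$. Theorem 1 now applies along every sequence $|\theta_n|\le s/\sqrt n$. ∎

For $\beta\ge2$ the lower bound is $\sigma^2/\eta$ with $\eta$ arbitrary, so no finite factor is attainable.

## 5 DISCRETIZED COST FUNCTIONS

Let $f\in C^\infty([0,1]^d)$ attain its minimum $f^*$ at finitely many points, all interior and all with positive definite Hessian. Put $\beta=d/2$. By the Morse lemma and polar coordinates, the value of $f-f^*$ at a uniform point has, near $0$, a density

$$p(u)=u^{\beta-1}\big(\lambda_0+\lambda_1u+\dots+\lambda_ku^k+O(u^{k+1})\big),\qquad\lambda_0>0, \tag{13}$$

for every $k$.

For a cutoff $\psi$, write $f_\theta=f+\theta\psi(f-f^*)$. If the $\nu$ design points are independent and uniform, Theorem 2 shows that the best order-blind factor is $\kappa(d/2)$ whenever $d\le3$ and $\nu\ge n^{d/4+\varepsilon}$. A regular grid behaves differently.

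**Theorem 3** Assume (1), and let the costs be the values of $f$ on $\{h,2h,\dots,1\}^d$, where $\nu=h^{-d}$.

(a) If $n^\varepsilon\le\nu\le n^{1-\varepsilon}$, there is an order-blind procedure, depending only on $d,\varepsilon,n,\nu$, with $\sqrt n(\hat\mu_n-f^*)\xrightarrow{d}N(0,\sigma^2)$. If also $\nu\ge n^{d/4+\varepsilon}$, then $\sqrt n\,\Delta_n\xrightarrow{d}N(0,\sigma^2)$.

(b) If $d\le3$ and $\nu\ge n^{d/4+\varepsilon}$, the algorithm of Section 3 has $\sqrt n\,\Delta_n\xrightarrow{d}N(0,\kappa(d/2)^2\sigma^2)$.

(c) If the outputs are normal and $\nu\ge n^{\max(1,d/2)+\varepsilon}$, then for each $\eta>0$ there is a cutoff such that every order-blind procedure has $\mathscr R\ge\sigma^2/(I(d/2)+\eta)$ on the family $f_\theta$.

The limits in (a) and (b) also hold with $f_{\theta_n}$ in place of $f$, for any cutoff and any $\theta_n\to0$.

*Proof.* The grid minimum is $f^*+O(h^2)$, so the second assertion of (a) follows from the first. Near its minimizers $f_\theta$ is just $f+\theta$, and the bounds below are uniform for small $\theta$.

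**(a)** Let $\rho=(\nu/n)^{1/2}\log^2n$, and define $\delta$ by $\delta^{\beta+3}=n^{-\varepsilon/(d+2)}$. For large $n$ we have $\rho+h^2\le\delta^{\beta+3}$. Fix an integer $k$ with $\delta^{k-\beta}\le1/n$.

We first construct a smooth function $g=g_n$ on $\mathbb R$. It vanishes on $[1,\infty)$, its derivatives of each fixed order are $O(L)$, and

$$\int_0^1g\,u^{\beta-1+j}du=0\quad(0\le j\le k),\qquad\int_0^1g'u^{\beta-1}du\to1,\qquad\int_0^1|g'|u^{\beta-1}du\to1.$$

Take a smooth nondecreasing $g_0$, constant on $(-\infty,0]$ and zero on $[1,\infty)$, with $\int_0^1g_0'u^{\beta-1}du=1$. With $\ell=\log n$, the function $\ell^{\beta-1}g_0(\ell u)$ makes the last two integrals equal to $1$ and the first $k+1$ integrals $O(1/\ell)$. Cancel the latter by subtracting an $O(1/\ell)$ combination of fixed smooth functions supported in $(0,1)$. This is possible because the powers of $u$ are linearly independent.

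Put $u_i=(\mu_i-f^*)/\delta$ and $\Omega=\lambda_0\nu\delta^\beta$. The function $g((f-f^*)/\delta)$ is smooth and supported inside the cube. By Poisson summation, its grid average differs from its integral by $O(L(h/\delta)^j)$ for every fixed $j>d$. Here $h/\delta\le\delta^{1/2}$. For $g'$ and $|g'|$, the elementary Riemann-sum error $O(L\delta^\beta h/\delta)$ suffices. With (13), we obtain

$$\sum_ig(u_i)=O(L\nu\delta^k),\qquad\sum_ig'(u_i)\sim\sum_i|g'(u_i)|\sim\Omega. \tag{14}$$

Thus $f^*$ is very nearly a root of $y\mapsto\sum_ig((\mu_i-y)/\delta)$, which is a symmetric function of the costs. The procedure estimates this function.

Measure every system to accuracy $\rho$, at total cost $o(n)$, and call the results $\tilde\mu_i$. Set

$$y_0=\min_i\tilde\mu_i,\qquad w_i=g'\Big(\frac{\tilde\mu_i-y_0}\delta\Big),\qquad b=\Big\lfloor\frac n{\nu\log n}\Big\rfloor.$$

For each system, take $k$ fresh batch means of $Y-\tilde\mu_i$, each of size $b$. For $2\le j\le k$, let $P_{ij}$ be the product of the first $j$ of them. Let $P_{i0}=1$, and let $P_{i1}$ be the mean of $Y-\tilde\mu_i$ over a further

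$$n_i=b+\Big\lfloor n'|w_i|\Big/\sum_l|w_l|\Big\rfloor$$

outputs. Here $n'\sim n$ is the budget left after the measurements and the $(k+1)b\nu$ other observations. The estimate is a root, in $|y-y_0|\le\delta^{\beta+2}$, of

$$\Lambda(y)=\sum_i\sum_{j=0}^k\frac{\delta^{1-j}}{j!}\,g^{(j)}\Big(\frac{\tilde\mu_i-y}\delta\Big)P_{ij}.$$

If this is undefined or has no such root, report $y_0$.

Condition on the measurements, and assume that none fails. Then

$$|y_0-f^*|=O(\delta^{\beta+3}),\qquad EP_{ij}=(\mu_i-\tilde\mu_i)^j,\qquad EP_{ij}^2\le(2\rho^2)^j.$$

By (14), $\sum_i|w_i|\sim\Omega$. Also, uniformly on the search interval,

$$-\Lambda'(y)=\sum_ig'(u_i)+O_P(L\nu\delta^{\beta+1})=\Omega(1+o_P(1)). \tag{15}$$

Taylor's theorem and (14) give $E\Lambda(f^*)=O(L\nu\delta^k)=O(L\Omega/n)$. The terms with $j\ge2$ have variance $O(L\nu\rho^4/\delta^2)=o(\Omega^2/n)$. In the centered term with $j=1$, replacing the coefficients by $w_i$ makes an error of variance $O(L\nu\delta^{2\beta+4}/b)=o(\Omega^2/n)$.

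What remains is $\sum_iw_i(P_{i1}-EP_{i1})$, with variance $\sigma^2\sum_iw_i^2/n_i$. By the Cauchy–Schwarz inequality and the choice of $n_i$,

$$\frac{(\sum_i|w_i|)^2}n\le\sum_i\frac{w_i^2}{n_i}\le\frac{(\sum_i|w_i|)^2}{n'}.$$

Each output enters with coefficient $O(\Omega/n)$. Lyapunov's theorem therefore gives $\sqrt n\,\Lambda(f^*)/\Omega\xrightarrow{d}N(0,\sigma^2)$. Since $n^{-1/2}=o(\delta^{\beta+2})$, (15) shows that with probability tending to one there is a unique root, and that it has the stated limit.

**(b)** Take $\mu_*=f^*$, and let $F^\circ$ be the distribution function of $f-f^*$ at a uniform point. The function $\sqrt{f-f^*}$ is Lipschitz, so

$$F^\circ\big((\sqrt u-Ch)_+^2\big)\le F(u)\le F^\circ\big((\sqrt u+Ch)^2\big).$$

For $u\le1$ and $w=\max(u,n^{-1/2})$ we have $h\le w^{1/2+2\varepsilon/d}$. With (13), this gives (2) with $\gamma=\min(1,2\varepsilon/d)$. Theorem 1 applies.

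**(c)** Take $\sigma=1$. By symmetry we may assume that only the labels $1,\dots,n$ are used. Compare three ways of assigning points to these labels:

- (I) from the grid without replacement, which is the actual experiment;
- (II) from the grid with replacement;
- (III) independently and uniformly from the cube.

The bound (12), translated by $f^*$, holds in (III). The loss is bounded and Lipschitz, and $h^2=o(n^{-1/2})$. It therefore suffices to show that the three laws of the data are within $o(1)$ in total variation.

Rounding a uniform point to the grid changes its cost by $O(h)$. So the Kullback–Leibler divergence between (II) and (III) is $O(nh^2)=o(1)$.

To compare (I) with (II), reveal with each output a Wiener path of unit duration that has the system's cost as its drift and ends at that output. Suppose label $i$ has been observed for time $t$, with cumulative output $X_t$. In (II), the posterior probability that it sits at grid point $j$ is

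$$\pi_j\propto e^{-z_j^2/2},\qquad z_j=|X_t-\mu_jt|/\sqrt t.$$

Put $\bar\mu=\sum_j\pi_j\mu_j$ and $x_j=\pi_j(\mu_j-\bar\mu)$. In (I), condition also on the positions of the other $n-1$ labels, which form a set $\mathcal O$. The posterior is then $\pi$ conditioned on the complement of $\mathcal O$. Its mean differs from $\bar\mu$ by the bounded quantity

$$\zeta_i(t)=-\frac{\sum_{j\in\mathcal O}x_j}{1-\sum_{j\in\mathcal O}\pi_j}.$$

In either experiment, the drift of the observed process in its own filtration is the posterior mean of the cost being simulated. Girsanov's formula and Jensen's inequality give

$$\mathrm{KL}(\mathrm I\,\|\,\mathrm{II})\le\frac12E_{\mathrm I}\sum_{i\le n}\int_0^{n_i}\zeta_i(t)^2dt. \tag{16}$$

Generate all paths in advance, so that $\zeta_i(t)$ is defined for every $t\le n$ regardless of the procedure. Fix $i$ and $t$, and put $t_1=\max(t,1)$. Outside probability $O(n^{-3})$, we have $\min_jz_j\le\log n$.

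At least $\nu/(Lt_1^{d/2})$ grid points lie within distance $1/(\sqrt{t_1}\log n)$ of a point of maximal weight. Since $f$ is Lipschitz, each of them carries a fixed fraction of that weight. Hence

$$\max_j\pi_j\le Lt_1^{d/2}/\nu\le Lt_1n^{-1-\varepsilon}.$$

The points with $z_j>2\log n$ have total weight at most $Ln^{d/2}e^{-\log^2n}$. So the variance of $\mu_j$ under $\pi$ is at most $L/t_1$. It follows that

$$\sum_jx_j^2\le Ln^{-1-\varepsilon},\qquad\sum_j\pi_j^2\le Ln^{-\varepsilon}.$$

Given the position and path of label $i$, the set $\mathcal O$ is a uniform sample of size $n-1$ from the other grid points. Bernstein's inequality remains valid for sampling without replacement (Hoeffding 1963, Theorem 4). Thus, outside probability $n^{-3}$, the sum of any fixed vector over $\mathcal O$ differs from its mean by at most $C\log n$ times the Euclidean norm of the vector.

The mean of $\sum_{\mathcal O}x_j$ has modulus at most $\max_j|x_j|$, because $\sum_jx_j=0$. The mean of $\sum_{\mathcal O}\pi_j$ is at most $n/\nu$. Therefore $\zeta_i(t)^2\le Ln^{-1-\varepsilon}$ outside probability $O(n^{-3})$.

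Since $\sum_in_i\le n$, the right side of (16) is $O(Ln^{-\varepsilon}+n^{-1})$. Pinsker's inequality completes the proof. ∎

The factor $1$ in (a) is also optimal for normal outputs, since $n$ observations carry information at most $n/\sigma^2$ about $\theta$. In dimensions one and two, the best factor on a regular grid therefore jumps from $1$ to $\kappa(d/2)$ as $\log\nu/\log n$ passes through $1$.

## 6 NUMERICAL VALUES

Let $\mathcal D_p$ denote the parabolic cylinder function. The function $G(z)$ is a constant multiple of $e^{-z^2/4}\mathcal D_{-\beta}(-z)$, so $-c$ is the largest zero of $\mathcal D_{2-\beta}$. By (4), $\kappa(\beta)=|c|/|1-\beta|$ for $\beta\ne1$. For $\beta=1$ we have $G=\Phi$ and $c=0$. The decimals below are rounded.

| Dimension $d$ | $\beta$ | Boundary $c$ | Efficiency $I$ | Factor $\kappa$ |
|---|---|---|---|---|
| $1$ | $1/2$ | $-0.551$ | $0.824$ | $1.102$ |
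| $2$ | $1$ | $0$ | $2/\pi$ | $1.253$ |
| $3$ | $3/2$ | $0.765$ | $0.427$ | $1.530$ |
| $\ge4$ | $\ge2$ | none | $0$ | $\infty$ |

In dimension one the boundary is negative. After the early inspections, the algorithm continues a run only while its sample mean stays more than about $0.55$ standard errors *below* the estimated minimum.

## 7 CONCLUSIONS

Under the power law (2) with $\beta<2$, an order-blind procedure can estimate the minimum cost with an error that exceeds the single-system benchmark by only the constant factor $\kappa(\beta)$. For normal outputs, this factor is locally minimax for independently drawn costs and for sufficiently fine grids. On regular grids of a smooth function with $n^{d/4+\varepsilon}\le\nu\le n^{1-\varepsilon}$, the loss disappears.

The results are asymptotic, and the tuning was chosen for the proofs rather than for moderate budgets. They do not cover unequal variances, or an isolated system lying well below the rest, which (2) excludes. The best factor on a regular grid remains open when $\nu$ is of order $n$, and in dimension three when $\nu$ lies between $n$ and $n^{3/2}$.
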